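# A Short Proof of the Corrected Asymptotic Normality Theorem in the Single Functional Index Model with I.I.D. Data and Responses Missing at Random

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short proof of asymptotic normality for the kernel estimator of a conditional distribution function, with a fixed functional index, i.i.d. observations and responses missing at random. The main theorem of Allal, Kadiri and Rabhi (2024) on this estimator is shown to be false as printed. Its corrected form, centred at the population version of the estimator, is proved under weaker assumptions, at continuity points where the limiting variance is positive and finite. The true value may serve as the centre exactly when the scaled bias tends to zero. The proof reads the law of the estimator from the sign of one sum of bounded independent variables. The same lemma yields normality of the conditional quantile estimator when the conditional density is positive and continuous.

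**Keywords:** asymptotic normality, conditional distribution, conditional quantile, single functional index, missing at random, small ball probability

## 1. Introduction

In functional data analysis, the conditional distribution of a real response given a curve is commonly estimated by a kernel-weighted average over nearby curves. A single index model measures nearness through one projection. When responses are missing at random (MAR), the average runs over the observed responses only, which increases its variance.

For complete functional data, asymptotic normality of kernel regression with explicit constants was obtained in (Ferraty, Mas, and Vieu, 2007); see (Schafgans and Zinde-Walsh, 2026) for a recent extension. MAR responses were treated in (Ling, Liang, and Vieu, 2015) and (Chaouch and Laïb, 2021). The single index result considered here is Theorem 4.1 of (Allal, Kadiri, and Rabhi, 2024), cited below as AKR.

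That theorem cannot be proved literally. Its normalisation lacks a square root, its variance is incorrect, and its bandwidth conditions do not remove the bias (Remark 4.1). Theorem 4.1 below gives the true limit law in every nondegenerate i.i.d. case covered by the hypotheses of AKR, with no additional bandwidth condition. The form of the correct variance is not new: it appears for unsmoothed responses in (Chaouch and Laïb, 2021, Section 3.5).

The usual proof splits the error into a centred term and a bias term over a random denominator. It shows that the denominator converges, computes the variance by integrating against the response kernel, applies a central limit theorem, and ends with Slutsky's lemma. The most direct complete version known to me is in (Merai, 2026), for recursive estimators with a real covariate. The proof below needs no such decomposition, no limit theorem for the denominator and no Slutsky step. It also replaces the integrals against the response kernel by one pointwise inequality. What remains is one moment calculation and the central limit theorem for bounded summands.

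The ingredients are classical. Turning an inequality for a ratio into a sign condition goes back to (Geary, 1930) and (Fieller, 1932), and (Huber, 1964) proves normality for monotone estimating equations in the same way. The corresponding inversion for quantiles is standard (Serfling, 1980; for conditional quantiles see Berlinet, Gannoun, and Matzner-Løber, 2001; Merai, 2026). The evaluation of the kernel moments follows (Ferraty et al., 2007). The contribution here is to combine these devices so that one lemma gives both limit theorems.

Section 2 defines the model and the estimators. Section 3 completes the assumptions and evaluates the bias. Section 4 proves the theorem and applies it to quantiles and confidence intervals.

## 2. Model and estimator

### 2.1. The functional nonparametric framework

Let $(X_i,Y_i,\delta_i)$, $1\le i\le n$, be independent copies of $(X,Y,\delta)$. Here $X$ takes values in a Hilbert space $\mathcal H$, $Y$ is real, and $\delta\in\{0,1\}$ equals $1$ when $Y$ is observed. This is the i.i.d. setting announced in the abstract of AKR and used in their variance calculation.

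Fix $x\in\mathcal H$ and an index $\theta\neq0$, and put $Z=\langle X-x,\theta\rangle$. Let $F(y\mid z)$ be a regular conditional distribution function of $Y$ given $Z=z$. The target is $F(y)=F(y\mid0)$, written $F(\theta,y,x)$ in AKR.

The MAR condition is $\mathbb P(\delta=1\mid Z,Y)=p(Z)$. It implies

$$\mathbb E\big[\delta\,\mathbf 1_{\{Y\le y\}}\mid Z\big]=p(Z)F(y\mid Z).\tag{2.1}$$

### 2.2. The estimators

Take a kernel $K$, a distribution function $H$ and positive bandwidths $h_n,g_n\to0$. Put

$$W_i=\delta_iK\big(|Z_i|/h_n\big),\qquad H_i(y)=H\big((y-Y_i)/g_n\big).$$

The estimator, its population version and the bias are

$$\hat F(y)=\frac{\sum_{i=1}^nW_iH_i(y)}{\sum_{i=1}^nW_i},\qquad F_n(y)=\frac{\mathbb E[W_1H_1(y)]}{\mathbb EW_1},\qquad b_n(y)=F_n(y)-F(y).$$

If all the $W_i$ vanish, let $\hat F$ be any fixed distribution function. For $\gamma\in(0,1)$, the quantile estimator and its population version are

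$$\hat q=\inf\{y:\hat F(y)\ge\gamma\},\qquad q_n=\inf\{y:F_n(y)\ge\gamma\}.$$

### 2.3. Assumptions on the functional variable

Write $\phi(u)=\mathbb P(|Z|\le u)$, $\phi_n=\phi(h_n)$ and $r_n=\sqrt{n\phi_n}$.

**(A1)** $r_n\to\infty$, and $\phi(sh_n)/\phi_n\to\beta(s)$ for every $s\in[0,1]$.

### 2.4. The nonparametric model

Fix the evaluation point $t\in\mathbb R$.

**(A2)** The map $(y,z)\mapsto F(y\mid z)$ is continuous at $(t,0)$, and $0<F(t)<1$.

**(A3)** The function $p(\cdot)$ is continuous at $0$, and $p:=p(0)>0$.

## 3. Asymptotic study

### 3.1. Conditions on the kernels and the pointwise bias

**(A4)** $K$ is nonnegative, Lipschitz on $[0,1]$ and zero elsewhere. Moreover $M_1>0$, where

$$M_l=K^l(1)-\int_0^1(K^l)'(s)\,\beta(s)\,ds,\qquad l=1,2.$$

**(A5)** $H(-a)=0$ and $H(a)=1$ for some $a>0$.

Lemma 4.1 will show that these assumptions give $M_2>0$, and $\mathbb EW_1>0$ for large $n$. Only such $n$ are considered.

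**Remark 3.1.** The hypotheses of AKR imply the present ones for every $t$ in their compact set $S_{\mathbb R}$, apart from the nondegeneracy conditions $M_1>0$ and $0<F(t)<1$. Their statement needs these too, since otherwise its variance is not a positive finite number.

| Hypotheses of AKR | Consequence |
|---|---|
| (H1), (H6), (H7): $0<\phi_n\to0$; $\beta$ exists; $ng_n^2\phi_n^2\to0$, $ng_n^3\phi_n/\log n\to\infty$, $ng_n^2\phi_n^3\to0$ | (A1) |
| (H2): the conditional law has a finite mean and a continuous, uniformly bounded density; the distribution function and density are jointly Hölder for $y\in S_{\mathbb R}$ and curves near $x$ | (A2) |
| (H5): $p$ is continuous near $x$, with values in $(0,1)$ | (A3) |
| (H4): $K$ is positive and differentiable on its support $[0,1]$, with $K'$ between two negative constants | (A4) |
| (H3): $H'$ exists, is bounded and has compact support; $H$ increases strictly where $0<H<1$; $n^\varsigma g_n\to\infty$ for some $\varsigma>0$ | (A5) |

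For the second row, apply (H2) at the curve $x+z\theta/\|\theta\|^2$. The density bound and the Hölder condition give $|F(y\mid z)-F(t)|\le C(|y-t|+|z|^{\alpha_1})$ for small $z$.

Let $V$ have distribution function $H$ and be independent of the data, so that $|V|\le a$. Since $H_1(y)=\mathbb P(Y_1\le y-g_nV\mid Y_1)$, equation (2.1) gives

$$F_n(y)=\frac{\mathbb E\big[W_1F(y-g_nV\mid Z_1)\big]}{\mathbb EW_1}.\tag{3.1}$$

The next proposition tells when the bias is negligible. The proof of Theorem 4.1 does not use it.

**Proposition 3.1.** *Assume (A1)–(A5). Suppose that, for some $\alpha_1,\alpha_2>0$ and all $(y,z),(y',z')$ near $(t,0)$,*

$$|F(y\mid z)-F(y'\mid z')|\le C\big(|z-z'|^{\alpha_1}+|y-y'|^{\alpha_2}\big).$$

*Then $b_n(t)=O(h_n^{\alpha_1}+g_n^{\alpha_2})$. If also $F'$ exists and is $\alpha_2$-Hölder near $t$, then*

$$b_n(t)=-g_nF'(t)\,\mathbb EV+O\big(h_n^{\alpha_1}+g_n^{1+\alpha_2}\big).$$

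**Proof.** On $\{W_1>0\}$ one has $|Z_1|\le h_n$, so $F(t-g_nV\mid Z_1)=F(t-g_nV)+O(h_n^{\alpha_1})$ uniformly. In the first case $F(t-g_nV)=F(t)+O(g_n^{\alpha_2})$. In the second, the mean value theorem gives $F(t-g_nV)=F(t)-g_nVF'(t)+O(g_n^{1+\alpha_2})$. Substitute in (3.1). ∎

Both smoothness conditions follow from (H2) at interior points of $S_{\mathbb R}$.

## 4. Asymptotic normality

Let $\Phi$ denote the standard normal distribution function.

**Theorem 4.1.** *Under (A1)–(A5),*

$$\sqrt{\frac{n\phi_n}{\sigma^2}}\,\big(\hat F(t)-F_n(t)\big)\xrightarrow{\mathcal D}\mathcal N(0,1),\qquad\text{where}\quad\sigma^2=\frac{M_2}{M_1^2}\,\frac{F(t)\big(1-F(t)\big)}{p}.$$

*The same convergence holds with $F(t)$ in place of $F_n(t)$ if and only if $r_nb_n(t)\to0$.*

**Proof.** Unless all the weights vanish,

$$\hat F(y)<c\iff\sum_{i=1}^nW_i\big(H_i(y)-c\big)<0.\tag{4.1}$$

Lemma 4.1 supplies the moments of this sum, and Lemma 4.2 finds the probability that it is negative. The first assertion is Lemma 4.2 with $y_n=t$ and $c_n=F_n(t)+u\sigma/r_n$, for each $u\in\mathbb R$.

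Changing the centre to $F(t)$ adds the constant $r_nb_n(t)/\sigma$. A deterministic shift preserves the limit law exactly when it tends to zero. It remains to prove the two lemmas.

**Lemma 4.1.** *Assume (A1)–(A5) and let $y_n\to t$. Then $M_2\ge M_1^2$ and, for $j,l\in\{1,2\}$,*

$$\frac{\mathbb EW_1^l}{\phi_n}\to pM_l,\qquad\frac{\mathbb E\big[W_1^lH_1^j(y_n)\big]}{\phi_n}\to pM_lF(t).$$

**Proof.** Put $\kappa=K(|Z_1|/h_n)$. The fundamental theorem of calculus gives

$$\kappa^l=K^l(1)\mathbf 1_{\{|Z_1|\le h_n\}}-\int_0^1(K^l)'(s)\,\mathbf 1_{\{|Z_1|\le sh_n\}}\,ds.$$

Hence $\mathbb E\kappa^l/\phi_n\to M_l$, by (A1) and bounded convergence. The Cauchy–Schwarz inequality $(\mathbb E\kappa)^2\le\phi_n\mathbb E\kappa^2$ then gives $M_2\ge M_1^2$.

Next, $\mathbb EW_1^l=\mathbb E[\kappa^lp(Z_1)]$. By (A5),

$$\mathbf 1_{\{Y_1\le y_n-ag_n\}}\le H_1^j(y_n)\le\mathbf 1_{\{Y_1\le y_n+ag_n\}},$$

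so by (2.1), $\mathbb E[W_1^lH_1^j(y_n)]$ lies between the two numbers $\mathbb E[\kappa^lp(Z_1)F(y_n\pm ag_n\mid Z_1)]$. On $\{\kappa>0\}$ one has $|Z_1|\le h_n$. There $p(Z_1)\to p$ and $F(y_n\pm ag_n\mid Z_1)\to F(t)$ uniformly, by (A3) and (A2). Both limits follow. ∎

**Lemma 4.2.** *Assume (A1)–(A5). If real sequences satisfy $y_n\to t$ and $r_n\big(c_n-F_n(y_n)\big)\to u\sigma$ with $u\in\mathbb R$, then*

$$\mathbb P\big(\hat F(y_n)<c_n\big)\to\Phi(u).$$

**Proof.** Put

$$S_n=\frac1{r_n}\sum_{i=1}^nW_i\big(H_i(y_n)-c_n\big),\qquad\tau=pM_1\sigma>0.$$

Lemma 4.1 gives $F_n(y_n)\to F(t)$, hence $c_n\to F(t)$. It also gives

$$\mathbb ES_n=\frac{\mathbb EW_1}{\phi_n}\;r_n\big(F_n(y_n)-c_n\big)\to-u\tau$$

and, on expanding the square,

$$\operatorname{Var}S_n=\frac{\mathbb E\big[W_1^2(H_1(y_n)-c_n)^2\big]}{\phi_n}-\frac{(\mathbb ES_n)^2}{n}\to pM_2F(t)\big(1-F(t)\big)=\tau^2.$$

The $n$ summands of $S_n$ are i.i.d. and bounded by $C/r_n\to0$. By Taylor's formula, each centred summand has characteristic function $1-\big(s^2\tau^2/2+o(1)\big)/n$ at each fixed $s$. Therefore $S_n\xrightarrow{\mathcal D}\mathcal N(-u\tau,\tau^2)$, and so

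$$\mathbb P(S_n<0)\to\Phi(u),\qquad\mathbb P(S_n=0)\to0.$$

By (4.1), the events $\{\hat F(y_n)<c_n\}$ and $\{S_n<0\}$ can differ only when all the weights vanish, and then $S_n=0$. This proves the lemma and Theorem 4.1. ∎

**Remark 4.1 (the corrections are necessary).** AKR assert that

$$\frac{n\phi_n}{\sigma_*^2}\big(\hat F(t)-F(t)\big)\xrightarrow{\mathcal D}\mathcal N(0,1),\qquad\sigma_*^2=\frac{M_2}{M_1^2}F(t)\big(p-F(t)\big).$$

For a counterexample, let $\|\theta\|=1$, $x=0$ and $X=Z\theta$. Take $Z,Y,\delta$ independent, with $Z$ uniform on $[-1,1]$, $Y\sim\mathcal N(1,1)$ and $\mathbb P(\delta=1)=3/4$. Choose

$$t=1,\qquad S_{\mathbb R}=[\tfrac12,\tfrac32],\qquad K(s)=2-s\ \text{ on }[0,1],\qquad h_n=n^{-1/2},\qquad g_n=n^{-1/7}.$$

Let $H$ have density $\frac34\big(1-(v-m)^2\big)_+$, where $m\in\{0,1\}$. Then $\phi_n=h_n$, $\beta(s)=s$, $ng_n^2\phi_n^2=n^{-2/7}$ and $ng_n^3\phi_n=n^{1/14}$. All of (H1)–(H7) hold, with $\alpha_1=\alpha_2=1$.

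1. If $m=0$, then (3.1) and symmetry give $b_n(t)=0$. By Theorem 4.1, the absolute value of the printed statistic tends to infinity in probability. Restoring the square root is not enough: the limit is then normal with variance $\sigma^2/\sigma_*^2=(1/3)/(1/8)=8/3$.

2. If $m=1$, Proposition 3.1 gives $r_nb_n(t)\sim-n^{3/28}/\sqrt{2\pi}$. By Theorem 4.1, $\mathbb P(\hat F(t)<F(t))\to1$. Thus no deterministic rescaling of $\hat F(t)-F(t)$ converges to $\mathcal N(0,1)$.

Under both smoothness conditions of Proposition 3.1, centring at $F(t)$ is valid whenever $\mathbb EV=0$ and $r_n(h_n^{\alpha_1}+g_n^{1+\alpha_2})\to0$. The case $m=0$ shows that this is compatible with (H7).

### 4.1. Application: the conditional quantile

Lemma 4.2 also gives the corrected form of Corollary 4.1 of AKR. No density estimator and no prior consistency result for $\hat q$ are needed.

**Corollary 4.1.** *Let $F(q)=\gamma$, and assume (A1)–(A5) with $t=q$. Suppose that $\partial_yF(y\mid z)$ exists near $(q,0)$ and is continuous at that point, with value $f>0$. Then*

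$$\sqrt{\frac{n\phi_n}{\Sigma^2}}\,(\hat q-q_n)\xrightarrow{\mathcal D}\mathcal N(0,1),\qquad\text{where}\quad\Sigma^2=\frac{M_2}{M_1^2}\,\frac{\gamma(1-\gamma)}{pf^2}.$$

*The same convergence holds with $q$ in place of $q_n$ if and only if $r_nb_n(q)\to0$.*

**Proof.** Let $0<\varepsilon<f$. By (3.1) and the mean value theorem, there is a fixed neighbourhood of $q$ on which, for large $n$, all difference quotients of $F_n$ lie in $[f-\varepsilon,f+\varepsilon]$. Moreover $F_n$ is nondecreasing, and $F_n(q)\to\gamma$ by Lemma 4.1. Hence $q_n\to q$, and $F_n(q_n)=\gamma$ for large $n$. Since $\varepsilon$ is arbitrary,

$$F_n(y_n)-\gamma=\big(f+o(1)\big)(y_n-q_n)\qquad\text{whenever }y_n\to q.\tag{4.2}$$

Take $y_n=q_n+u\Sigma/r_n$. As $f\Sigma=\sigma$, (4.2) gives $r_n(\gamma-F_n(y_n))\to-u\sigma$. Since $\hat F$ is a distribution function, Lemma 4.2 with $c_n=\gamma$ yields

$$\mathbb P(\hat q\le y_n)=\mathbb P\big(\hat F(y_n)\ge\gamma\big)\to1-\Phi(-u)=\Phi(u).$$

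Finally, (4.2) with $y_n=q$ reads $b_n(q)=(f+o(1))(q-q_n)$, which proves the last assertion. ∎

### 4.2. Pointwise confidence intervals

The unknown quantities $\phi_n$, $p$, $M_1$ and $M_2$ enter the variance only through one combination, which is estimated by

$$\hat v=\frac{\sum_{i=1}^nW_i^2}{\big(\sum_{i=1}^nW_i\big)^2}.$$

In this subsection, a ratio with zero denominator is set to $0$.

**Corollary 4.2.** *If (A1)–(A5) hold and $r_nb_n(t)\to0$, then*

$$\frac{\hat F(t)-F(t)}{\sqrt{\hat v\,F(t)(1-F(t))}}\xrightarrow{\mathcal D}\mathcal N(0,1).$$

*The same holds with $\hat F(t)$ in place of $F(t)$ under the square root.*

**Proof.** For $l=1,2$, the mean of $r_n^{-2}\sum_iW_i^l$ tends to $pM_l$, and its variance is at most $\|K\|_\infty^{2l}/r_n^2\to0$. Hence $r_n^2\hat v\to M_2/(pM_1^2)$ in probability. Theorem 4.1 implies $\hat F(t)\to F(t)$ in probability. Both claims now follow from that theorem and Slutsky's lemma. ∎

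**Remark 4.2.** Let $\eta=\Phi^{-1}(1-\xi/2)$ with $0<\xi<1$. Under the conditions of Corollary 4.2, the interval

$$\hat F(t)\pm\eta\sqrt{\hat v\,\hat F(t)\big(1-\hat F(t)\big)}$$

covers $F(t)$ with probability tending to $1-\xi$. If those conditions hold at $t=q$, where $F(q)=\gamma$, then

$$\Big\{y:\ |\hat F(y)-\gamma|\le\eta\sqrt{\hat v\,\gamma(1-\gamma)}\Big\}$$

covers $q$ with the same limiting probability. This is the inversion method of (Woodruff, 1952).

## 5. Conclusions

For i.i.d. data and a fixed index, the limit laws of the conditional distribution and quantile estimators both follow from the sign of the sum in (4.1). Moving the level $c$ gives the first, and moving the point $y$ gives the second.

Missing responses multiply both asymptotic variances by $1/p$. The only rate conditions needed for normality around the population versions are $h_n,g_n\to0$ and $n\phi_n\to\infty$. Centring at the true values requires, in addition, that the scaled bias tend to zero.

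## References

Allal, A., Kadiri, N., and Rabhi, A. (2024). Asymptotic Normality of Single Functional Index Quantile Regression for Functional Data with Missing Data at Random. *Econometrics. Ekonometria. Advances in Applied Data Analysis*, *28*(1), 26-38.

Berlinet, A., Gannoun, A., and Matzner-Løber, E. (2001). Asymptotic Normality of Convergent Estimates of Conditional Quantiles. *Statistics*, *35*(2), 139-169.

Chaouch, M., and Laïb, N. (2021). *Generalized Regression Operator Estimation for Continuous Time Functional Data Processes with Missing at Random Response*. arXiv:2106.09769.

Ferraty, F., Mas, A., and Vieu, P. (2007). Nonparametric Regression on Functional Data: Inference and Practical Aspects. *Australian & New Zealand Journal of Statistics*, *49*(3), 267-286.

Fieller, E. C. (1932). The Distribution of the Index in a Normal Bivariate Population. *Biometrika*, *24*, 428-440.

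Geary, R. C. (1930). The Frequency Distribution of the Quotient of Two Normal Variates. *Journal of the Royal Statistical Society*, *93*(3), 442-446.

Huber, P. J. (1964). Robust Estimation of a Location Parameter. *The Annals of Mathematical Statistics*, *35*(1), 73-101.

Ling, N., Liang, L., and Vieu, P. (2015). Nonparametric Regression Estimation for Functional Stationary Ergodic Data with Missing at Random. *Journal of Statistical Planning and Inference*, *162*, 75-87.

Merai, M. E. (2026). *Asymptotic Distribution and Variance Reduction of Recursive Kernel Conditional Distribution and Quantile Estimators*. arXiv:2612.45648.

Schafgans, M., and Zinde-Walsh, V. (2026). *Multivariate Kernel Regression in Vector and Product Metric Spaces*. arXiv:2601.03750.

Serfling, R. J. (1980). *Approximation Theorems of Mathematical Statistics*. Wiley.

Woodruff, R. S. (1952). Confidence Intervals for Medians and Other Position Measures. *Journal of the American Statistical Association*, *47*(260), 635-646.
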